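# Facility Location with Hard Capacities and Small Lower Bounds, Without Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric facility location with unit demands, where each open facility has its own lower and upper bound on the demand it serves. Known constant factor approximations violate at least one of the two bounds. We show how to turn *any* solution that obeys the upper bounds into one that obeys both bounds exactly. This gives a deterministic polynomial time $O(L^2)$ approximation, where $L$ is the largest lower bound. The factor is therefore constant whenever the lower bounds are bounded by a constant. The metric, capacities and opening costs are arbitrary, the two bounds of a facility may coincide, and its load may also be required to be a multiple of a batch size of at most $L$. We also obtain a linear relaxation with integrality gap $O(L^2)$. For zero opening costs, we obtain an $O(L^{2+1/p})$ approximation for the $\ell_p$ norm of the service distances, including $p=\infty$.

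## 1 Introduction

A store or a cache needs enough customers to justify running it, and can handle only so many. Abrams, Meyerson, Munagala and Plotkin [1] modeled this by giving each facility $i$ a lower bound $L_i$ and a capacity $U_i$. They showed how to add lower bounds to any algorithm for capacitated facility location, provided an open facility may receive as little as $L_i/4$. They asked whether local search, which meets capacities exactly, could be extended to handle lower bounds as well.

Meeting both bounds exactly raises an arithmetic difficulty. If all facilities in a region have $L_i=U_i\in\{4,6\}$, the region cannot serve an odd number of clients, however much capacity it has. The remedy may be a distant facility of size 5, or another region with an odd number of clients. Deciding which requires a global view of the instance.

**Our Results:** Let $L=\max_i L_i$, and let $OPT$ be the least cost of a solution obeying all bounds.

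1. Given a solution that obeys the capacities, with opening cost $F_0$ and service cost $C_0$, we find a solution that obeys all bounds and costs at most
$$F_0+C_0+32L^2(C_0+OPT).$$
This gives an $O(L^2)$ approximation with no violation (Theorem 2.8). No gap between $L_i$ and $U_i$ is needed.

2. Adding one family of inequalities to the relaxation of An, Singh and Svensson [4] gives a relaxation of the exact problem. Its integrality gap is $O(L^2)$, and can be $\Omega(L)$ (Theorem 2.9).

3. The reduction extends to $p$-th powers of distances. With zero opening costs, it gives an $O(L^{2+1/p})$ approximation for the $\ell_p$ norm of the distances, and an $O(L^2)$ approximation for the maximum distance (Section 3).

We do not obtain a factor independent of $L$, so the problem with large lower bounds remains open. For bounded lower bounds, we obtain the exact two-sided guarantee sought in [1]. We get it by repairing the output of local search, leaving its moves unchanged.

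**Previous Results:** With capacities alone, Pál, Tardos and Wexler [15] gave the first constant factor for the non-uniform case, and Bansal, Garg and Gupta [5] obtained $5+\epsilon$. An et al. [4] gave a relaxation with constant integrality gap. With lower bounds alone, constant factors are known in the uniform case [18, 3] and in general [14].

With both kinds of bounds, the algorithms in [1, 9] relax the lower bounds. Those in [11, 12] meet the lower bounds but exceed the capacities by a constant factor. For the maximum distance objective, Ding et al. [6] meet both bounds when the lower bound is uniform.

An $O(\log |I|)$ approximation without violation, where $I$ is the set of facilities, follows from tree embedding [8] and dynamic programming, as in [2]. Our first result improves on this when $L=o(\sqrt{\log |I|})$. To our knowledge, it is the first guarantee without violation for non-uniform two-sided bounds that does not depend on the number of facilities or clients.

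**Our Techniques:** Call a set of facilities *solvable* if it can legally redistribute the clients it holds in the given solution. Every feasible solution must pay to leave an unsolvable set, so we grow dual variables around these sets, following Goemans and Williamson [10].

Their analysis does not apply directly, because an unsolvable set may need help from many sets that are themselves solvable. We bound the number of helpers by $O(L)$ per unsolvable set. The tool is the reordering argument used for bounded knapsack [16] and for proximity in integer programming [7]. We then show that a load of only $O(L)$ has to cross each edge of the resulting forest, apart from one correction per tree. These corrections are charged to the diameters of the trees.

**Related Problems:** Kim, Shin and An [13] impose parity constraints on uncapacitated facilities. They repair an unconstrained solution with a $T$-join in a graph whose edges represent reassignment and opening costs. Our overall plan follows theirs. Goemans and Williamson [10] also treat partitions into trees of a single prescribed size.

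## 2 Meeting Both Bounds Exactly

We are given facilities $I$ and a nonempty set $J$ of $n$ unit demand clients in a metric $d$. Facility $i$ has opening cost $c_i\ge0$ and positive integers $q_i\le L_i\le U_i$, with $q_i$ dividing both $L_i$ and $U_i$. Its set of *legal loads* is
$$A_i=\{0\}\cup\{L_i,\;L_i+q_i,\;L_i+2q_i,\;\dots,\;U_i\}.$$
The problem of [1] is the case $q_i=1$, since a lower bound of zero is equivalent to a lower bound of one. We discard facilities with $L_i>n$, so that $L\le n$.

A solution assigns every client to a facility so that all loads are legal. It pays the assignment distances, and $c_i$ for each facility with positive load. We assume that a solution exists. Lemma 2.4 below tests this.

We are also given a *starting solution*, consisting of a set $S\subseteq I$ and an assignment $\sigma:J\to S$. Its loads $b_i=|\sigma^{-1}(i)|$ satisfy $b_i\le U_i$, but need not be legal. Its costs are
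$$F_0=\sum_{i\in S}c_i,\qquad C_0=\sum_{j\in J} d(\sigma(j),j).$$
For a vector $a$, we write $a(X)=\sum_{i\in X}a_i$. We call $a$ *legal* if every $a_i$ lies in $A_i$.

### 2.1 A Linear Relaxation

Consider sets $Y\subseteq X\subseteq I$ and $J'\subseteq J$ such that no legal vector on $Y$ has total $|J'|$. Let $y_i$ indicate that $i$ is open, and let $f_{ij}$ indicate that $j$ is assigned to $i$. Every solution satisfies
$$\sum_{j\in J'}\sum_{i\notin X}f_{ij}\;+\;\sum_{j\notin J'}\sum_{i\in X}f_{ij}\;+\;\sum_{i\in X\setminus Y}y_i\;\ge\;1.\tag{1}$$
Indeed, if the left side were zero, the facilities of $Y$ would serve exactly the clients in $J'$.

Let $LP$ be the minimum of $\sum_i c_iy_i+\sum_{i,j}d(i,j)f_{ij}$ over nonnegative $(f,y)$ that satisfy all inequalities (1) and $\sum_i f_{ij}=1$ for every $j$. Then $LP\le OPT$. This program appears only in the analysis.

### 2.2 Rounding the Loads

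A set $X\subseteq I$ is *solvable* if there is a legal vector $a$ on $X$ with $a(X)=b(X)$. The set $I$ is solvable, since the instance has a solution.

**Lemma 2.1.** *Let $\alpha,\beta\in A_i$. Then $\beta-\alpha$ is a sum of nonzero integers, called steps, each of absolute value less than $2L$, such that adding any subcollection of the steps to $\alpha$ gives an element of $A_i$.*

*Proof.* If $\alpha=\beta$, use no steps. If both are positive, use $|\beta-\alpha|/q_i$ equal steps of absolute value $q_i$.

If $\alpha=0<\beta$, write $\beta$ as a sum of copies of $L_i$ and one further term in $[L_i,2L_i)$. Every nonempty subsum is a multiple of $q_i$ in $[L_i,\beta]$, and so is legal.

If $\beta=0<\alpha$, decompose $\alpha$ in the same way and negate the terms. □

**Lemma 2.2.** *Let $X$ be solvable, let $a$ be any legal vector on $X$, and put $e=b(X)-a(X)$. Then a legal vector with total $b(X)$ can be obtained from $a$ by fewer than $|e|+4L$ changes, each altering one coordinate by less than $2L$.*

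*Proof.* The case $e=0$ is trivial and the two signs are symmetric, so let $e>0$. Take a legal $a^*$ with total $b(X)$, and split every $a^*_i-a_i$ into steps by Lemma 2.1. All these steps together sum to $e$. Choose a smallest subcollection with sum $e$. Applying it to $a$ gives a legal vector with the required total, so it remains to bound its size.

By minimality, no nonempty part of the subcollection sums to zero. Order it by taking a positive step when the running sum is below $e$, and a negative step when it is above $e$. A step of the required sign always exists, since the total is $e$. The running sum reaches $e$ only at the end.

All running sums, including the initial zero, are distinct integers in the open interval $(-2L,\,e+2L)$. The bound follows. □

**Lemma 2.3.** *For any ordering of a set $X\subseteq I$, we can find a legal vector $a$ such that $|a(P)-b(P)|\le L/2$ for every prefix $P$. Moreover, $a_i=b_i$ whenever $b_i$ is legal.*

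*Proof.* Process the facilities in order, and suppose the current error is $e\in[-L/2,L/2]$. If $b_i$ is legal, keep it. Otherwise $b_i$ lies between two legal loads $b_i-\alpha$ and $b_i+\beta$, with $\alpha+\beta\le L$.

Choose the smaller load if $e-\alpha\ge-L/2$. If this fails, then $e+\beta<L/2$, and we choose the larger load. □

**Lemma 2.4.** *Solvability can be tested in polynomial time. If $X$ is solvable and $a$ is given by Lemma 2.3, we can find a legal $a'$ with $a'(X)=b(X)$ and $\sum_i|a'_i-a_i|\le 9L^2$.*

*Proof.* If $X$ is solvable, Lemma 2.2 gives such a vector using fewer than $4.5L$ changes, each smaller than $2L$. To find one, run a dynamic program over the facilities of $X$. For each prefix and each net change in $[-9L^2,9L^2]$, store the least total absolute change that achieves it with legal loads. If no suitable $a'$ is found, then $X$ is unsolvable. □

### 2.3 Algorithm

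We build a graph $G$ in which opening costs appear as edge lengths.

- Every facility is a vertex, and has a *site* $\hat\imath$.
- For $i\in S$, the site is the vertex $i$ itself.
- For $i\notin S$, the site is a new vertex. It is joined to $i$ by an *opening edge* of length $c_i$, which is the only edge at $i$.
- For every facility $k$ with $b_k>0$ and every facility $i\ne k$, there is an edge $\{k,\hat\imath\}$ of length $d(k,i)$.

The graph is connected, and any path between facilities $i$ and $k$ has length at least $d(i,k)$. We write $\ell$ for length in $G$. A set of vertices is solvable if the set of facilities in it is solvable. In particular, a set containing no facility is solvable.

**Algorithm 1** Repairing a solution that obeys the capacities

1. *Grow.* Let $\mathcal P_0$ be the partition of the vertices into singletons. Set $F=\emptyset$, and $z_W=0$ for every vertex set $W$. For $t=1,2,\dots$, while $\mathcal P_{t-1}$ has an unsolvable part:
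   - Raise $z_W$ at the same rate for all unsolvable parts $W\in\mathcal P_{t-1}$.
   - Stop when some edge $e_t$ leaving one of these parts satisfies $\sum_{W:\,e_t\text{ leaves }W}z_W=\ell(e_t)$. Let $\epsilon_t\ge0$ be the amount of the raise.
   - Add $e_t$ to $F$, and merge the two parts it joins to obtain $\mathcal P_t$.
2. *Prune.* For each $t$, from the last down to 1, repeat the following as long as possible.
   - Find a solvable part $W\in\mathcal P_{t-1}$ left by exactly one edge of $F$, such that $R\setminus W$ is solvable. Here $R$ is the tree of $F$ containing $W$.
   - Delete that edge from $F$.
3. *Round.* Root each tree $R$ of $F$, and list its facilities in depth-first preorder. Compute $a$ by Lemma 2.3, and then $a'$ by Lemma 2.4.
4. *Assign.* Output a minimum cost assignment in which every facility $i$ has load $a'_i$.

Step 1 terminates because $G$ is connected and its whole vertex set is solvable. At its end, $F$ is a forest, and every part ever formed spans a subtree of $F$. Any two parts are nested or disjoint. Every edge $e$ of $G$ satisfies
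$$\sum_{W:\,e\text{ leaves }W}z_W\le \ell(e).\tag{2}$$

Round $t$ of Step 2 deletes only edges between different parts of $\mathcal P_{t-1}$. Hence every part of $\mathcal P_{t-1}$ is still connected throughout that round. Each deletion splits a tree into two solvable trees, so Step 3 is well defined.

The output therefore serves all clients with legal loads, and the algorithm runs in polynomial time.

### 2.4 Analysis

Let $Z=\sum_Wz_W$. From now on, $F$ denotes the forest after pruning. We first bound $Z$, and then use it to bound both the length of $F$ and the diameters of its trees.

**Lemma 2.5.** $Z\le C_0+LP$.

*Proof.* Let $(f,y)$ be optimal for the relaxation. Fix $W$ with $z_W>0$, and put
$$Y=W\cap I,\qquad X=\{i:\hat\imath\in W\},\qquad J'=\sigma^{-1}(Y).$$

We claim that $Y\subseteq X$. This is immediate for facilities in $S$. If $i\in Y\setminus S$, then $W\ne\{i\}$, because $b_i=0$ makes $\{i\}$ solvable. Since $W$ is connected, it contains $\hat\imath$.

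The sets $X$ and $Y$ agree on $S$, so $J'=\sigma^{-1}(X)$. Also, $|J'|=b(Y)$ and $Y$ is unsolvable. Thus inequality (1) applies to $Y$, $X$ and $J'$.

If $f_{ij}$ occurs in this inequality, the edge $\{\sigma(j),\hat\imath\}$ leaves $W$. If $y_i$ occurs, the opening edge of $i$ leaves $W$. Multiply the inequality by $z_W$, sum over $W$, and apply (2):
$$Z\le\sum_{i,j}f_{ij}\,d(\sigma(j),i)+\sum_ic_iy_i.$$
The lemma follows from $d(\sigma(j),i)\le d(\sigma(j),j)+d(i,j)$ and $\sum_if_{ij}=1$. □

**Lemma 2.6.** $\ell(F)\le 7LZ$.

*Proof.* Fix $t$, and consider the forest just after round $t$ of pruning. Let $R$ be one of its trees, and contract the parts of $\mathcal P_{t-1}$ inside $R$. Suppose the contracted tree has at least one edge and has $u\ge1$ unsolvable parts. Let $s$ be the number of its leaves that are solvable parts.

Choose a legal vector $a$ on $R$ as follows. On each solvable part $W$, take $a(W)=b(W)$. On each unsolvable part, use Lemma 2.3. Then
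$$|a(R)-b(R)|\le uL/2.$$
Since $R$ is solvable, Lemma 2.2 gives a legal vector with total $b(R)$ that differs from $a$ in fewer than $uL/2+4L$ coordinates.

Every solvable leaf $W$ contains one of these coordinates. Otherwise the new vector would have total $b(W)$ on $W$, and hence total $b(R\setminus W)$ on $R\setminus W$. Round $t$ would then have deleted the edge leaving $W$. Therefore
$$s\le uL/2+4L\le4.5uL.$$

In a tree, the sum of (degree minus 2) over all vertices is negative. Each solvable leaf contributes $-1$ to this sum, and every other solvable part contributes at least 0. So the degrees of the unsolvable parts sum to at most $2u+s\le7uL$.

Later deletions only reduce these degrees. Writing $\deg_F(W)$ for the number of edges of $F$ leaving $W$, and $u_t$ for the number of unsolvable parts in $\mathcal P_{t-1}$, we get
$$\sum_{\substack{W\in\mathcal P_{t-1}\\ W\text{ unsolvable}}}\deg_F(W)\le 7Lu_t.$$
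Every edge of $F$ satisfies (2) with equality. Hence
$$\ell(F)=\sum_Wz_W\deg_F(W)\le\sum_t\epsilon_t\cdot7Lu_t=7LZ.\qquad\square$$

**Lemma 2.7.** *The diameters of the trees of $F$, measured along their edges, sum to at most $2Z$.*

*Proof.* Let $W$ be any part formed in Step 1. We first show that any two edges $e,e'\in F$ leaving $W$ lie in the same tree of $F$.

Before pruning, the endpoints of $e$ and $e'$ in $W$ are joined by a path $Q$ inside $W$. Suppose some edge of $Q$ is deleted, and consider the first such deletion. It cuts off a part $W'$ that is left by only this edge. The part $W'$ contains exactly one endpoint of an edge inside $W$. Since parts are nested or disjoint, $W'\subset W$.

At that moment, the path formed by $e$, $Q$ and $e'$ is intact. It meets $W'$, and both its ends lie outside $W$. So at least two edges leave $W'$, which is a contradiction.

Now choose a longest path in each tree of $F$. By the claim, at most one of these paths has an edge leaving $W$. That path has at most two such edges, since $W$ spans a subtree of the unpruned forest. All edges of $F$ satisfy (2) with equality, so the chosen paths have total length at most $2\sum_Wz_W$. □

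**Theorem 2.8.** *Given a feasible instance and a starting solution that obeys the capacities, Algorithm 1 finds in polynomial time a solution with all loads legal and cost at most*
$$F_0+C_0+32L^2(C_0+LP).$$
*In particular, the problem has a deterministic $O(L^2)$ approximation that violates no bound.*

*Proof.* Suppose $i\notin S$ receives positive load. Then $i$ is not isolated in $F$, since $b_i=0$. So $F$ contains its opening edge. By Lemma 2.6, the additional opening cost is at most $\ell(F)\le7LZ$.

For the service cost, fix a tree $R$. For an edge $e$ of $R$, let $R_e$ be the set of facilities below $e$. We can change the loads from $b$ to $a'$ by an integral flow on $R$ that sends $|a'(R_e)-b(R_e)|$ units across each edge $e$.

Decompose this flow into unit paths, running from facilities with $b_i>a'_i$ to facilities with $b_i<a'_i$. For each path, move one client from its first facility to its last. By the triangle inequality, the service cost increases by at most
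$$\sum_{e\in R}\ell(e)\,|a(R_e)-b(R_e)|\;+\;\sum_{e\in R}\ell(e)\,|a'(R_e)-a(R_e)|.$$

Each $R_e$ is an interval of the preorder, and so is a difference of two prefixes. By Lemma 2.3, the first sum is at most $L\cdot\ell(R)$.

In the second sum, $|a'_i-a_i|$ contributes only to the edges between $i$ and the root. By Lemma 2.4, this sum is at most $9L^2$ times the diameter of $R$.

Summing over the trees and applying Lemmas 2.6 and 2.7, the service cost increases by at most $7L^2Z+18L^2Z$. Including the opening cost, the total increase is at most $32L^2Z$. Lemma 2.5 gives the stated bound.

For the last claim, note that keeping only the capacity constraints cannot increase the optimum. A $\rho$-approximation for capacitated facility location therefore supplies a starting solution with $F_0+C_0\le\rho\cdot OPT$. The resulting ratio is $\rho+32L^2(\rho+1)$, and we may take $\rho=5+\epsilon$ by [5]. □

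Steps 1 to 3 use the clients only through the loads $b_i$, and Step 4 is a transportation problem. The repair therefore also handles splittable integer demands written in binary, in time polynomial in $L$ and the input length. Some dependence on $L$ is necessary in that model unless P = NP, since feasibility with $L_i=U_i$ is the Subset Sum problem.

### 2.5 Integrality Gap

An, Singh and Svensson [4, Theorem 1.1] give a linear relaxation of capacitated facility location, called MFN-LP, in the assignment and opening variables. They also give a polynomial time algorithm whose output obeys the capacities and costs at most $\gamma$ times the optimum of MFN-LP, for an absolute constant $\gamma$.

**Theorem 2.9.** *MFN-LP, together with the equations $\sum_if_{ij}=1$ and the inequalities (1), is a relaxation of the exact problem with integrality gap at most $\gamma+32L^2(\gamma+1)$. For even $L$, its gap can be $L/2$ or more.*

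*Proof.* The optimum of the combined program is at least $LP$, and at least the optimum of MFN-LP. Applying Theorem 2.8 to the solution from [4] gives the upper bound.

For the lower bound, take two free facilities at distance 1, both with $A_i=\{0,L\}$. Place $L/2$ clients at each. Then $OPT=L/2$.

Set $y_1=y_2=1$, and send a fraction $1/L$ of every client to the far facility. This point costs 1. It lies in MFN-LP because it is a convex combination of assignments that obey the capacities. It also satisfies (1):

- If $Y\ne X$, the inequality contains a term $y_i=1$.
- If $Y=X$ is a single facility, every client contributes at least $1/L$.
- If $Y=X=\emptyset$, then $J'\ne\emptyset$. If $Y=X=I$, then $J'\neq J$. In both cases some client contributes 1. □

## 3 Other Service Costs

Fix $p\ge1$, and suppose that assigning $j$ to $i$ costs $d(i,j)^p$. In this section, $C_0$ and $OPT$ refer to these costs.

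Moving one client along a long path is now too expensive. Instead we move many clients a short distance each. This is possible because every edge of $G$, other than the opening edges, has an endpoint that holds a client.

### 3.1 Algorithm

Call a vertex *loaded* if it is a facility with $b_i>0$.

**Algorithm 2** Repair for $p$-th powers of distances

1. Give each edge $\{k,\hat\imath\}$ of $G$ length $d(k,i)^p$, leaving the opening edges unchanged. Run Steps 1 and 2 of Algorithm 1. Trees without a loaded vertex receive no clients. Process every other tree $R$ as follows.
2. For each site in $R$ that is not loaded, choose a shortest edge of $R$ joining it to a loaded vertex. Call this its *anchor edge*, and call the loaded endpoint its *anchor*. Contract all anchor edges and opening edges, obtaining a tree $R'$ on the loaded vertices.
3. Root $R'$ and traverse its Euler tour. List each vertex of even depth on its first visit, and each vertex of odd depth on its last visit. Let the list be $v_1,\dots,v_r$.
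4. Insert every other facility of $R$ just after the anchor of its site. For this ordering, compute $a$ by Lemma 2.3 and $a'$ by Lemma 2.4.
5. List the clients in the order of their facilities under $\sigma$. List $a'_i$ slots for each facility $i$, in the same order. Assign the $h$-th client to the $h$-th slot, for every $h$.

The anchor in Step 2 exists because $R$ is connected and contains a loaded vertex. Apart from its own facility, which is a leaf, a site that is not loaded has only loaded neighbors.

The listing in Step 3 is the standard Hamiltonian path in the cube of a tree [17]. Consecutive listed vertices are at most three steps apart along the tour.

### 3.2 Analysis

Put $\kappa=10L^2$.

**Lemma 3.1.** $\sum_{s<r}d(v_s,v_{s+1})^p\le6^p\,\ell(R)$.

*Proof.* Each edge of $R'$ comes from a distinct edge of $R$. At most one endpoint of that edge was replaced by its anchor. Since anchor edges are shortest, this at most doubles the distance between the endpoints. So the $p$-th powers of the edge distances in $R'$ sum to at most $2^p\ell(R)$.

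The tour uses each edge twice. By convexity, shortcutting at most three steps loses a factor of at most $3^{p-1}$. Finally, $3^{p-1}\cdot2\cdot2^p\le6^p$. □

Give $v_s$, and the facilities anchored to it, *position* $s$. A client *crosses gap $s$* if exactly one of its old and new facilities has position at most $s$.

**Lemma 3.2.** *Every gap is crossed by at most $\kappa$ clients, and every client crosses at most $\kappa$ gaps.*

*Proof.* Step 5 preserves order. So the number of clients crossing a gap is $|a'(P)-b(P)|$, where $P$ is the prefix ending at that gap. By Lemmas 2.3 and 2.4, this is at most $L/2+9L^2\le\kappa$.

Suppose a client moves forward across $h$ gaps. Each of the $h-1$ intermediate positions holds a client under $\sigma$. These clients come later in the list, so they receive later slots. They all cross the last of the $h$ gaps, as does the client itself. Hence $h\le\kappa$. Backward moves are symmetric. □

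**Theorem 3.3.** *Given a feasible instance and a starting solution that obeys the capacities, Algorithm 2 finds a solution with all loads legal and cost at most*
$$F_0+4L\,(360L^2)^p\,(C_0+OPT).$$

*Proof.* Apply the proof of Lemma 2.5 to an optimal integral solution, using $(\alpha+\beta)^p\le2^{p-1}(\alpha^p+\beta^p)$. This gives $Z\le2^{p-1}(C_0+OPT)$. Lemma 2.6 does not use the triangle inequality, so
$$\ell(F)\le7L\cdot2^{p-1}(C_0+OPT).\tag{3}$$
As before, the additional opening cost is at most $\ell(F)$.

Each client reaches its new facility in three legs. We bound the sum of the $p$-th powers for each leg.

- The first leg goes to its old facility. These legs contribute $C_0$.
- The second leg follows the list to its new position. By Lemma 3.2, convexity and Lemma 3.1, these legs contribute at most $\kappa^{p-1}\cdot\kappa\cdot6^p\ell(F)=(6\kappa)^p\ell(F)$.
- The third leg, if needed, follows an anchor edge to a facility $i$ with $b_i=0$. Here $a_i=0$, so $a'_i\le9L^2$. Different facilities use different anchor edges, so these legs contribute at most $\kappa\,\ell(F)$.

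The total cost is therefore at most
$$F_0+\ell(F)+3^{p-1}\bigl(C_0+(6\kappa)^p\ell(F)+\kappa\,\ell(F)\bigr)\;\le\;F_0+3^{p-1}C_0+(18\kappa)^p\ell(F).$$
Substituting (3) and $\kappa=10L^2$ proves the theorem. □

**Corollary 3.4.** *Suppose all opening costs are zero. For every fixed $p\ge1$, the $\ell_p$ norm of the service distances has a polynomial time $O(L^{2+1/p})$ approximation that violates no bound. The maximum service distance has an $O(L^2)$ approximation that violates no bound.*

*Proof.* Take $S=I$, and find $\sigma$ by minimum cost flow subject only to the capacities. Then $F_0=0$ and $C_0\le OPT$. Taking $p$-th roots in Theorem 3.3 gives the ratio $360L^2(8L)^{1/p}$.

For the maximum distance, use $p=\lceil\log_2(2n)\rceil$. The $\ell_p$ and $\ell_\infty$ norms then differ by a factor of at most 2, and $L^{1/p}\le2$ because $L\le n$. The numbers $d(i,j)^p$ still have polynomial length. □

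## 4 Conclusions

Bounded lower bounds can be added exactly to any approximation algorithm for capacitated facility location, at a constant loss in the ratio. We leave open whether there is a constant factor independent of $L$. Even a ratio of $O(\log L)$ would be interesting, since it would unify Theorem 2.8 with the logarithmic bound from tree embeddings. The example in Theorem 2.9 shows that the relaxation used here cannot give this. Inequalities (1) record that some client must cross a cut, but not how many.
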